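# A SHORT PROOF OF ASYMPTOTIC NORMALITY OF THE WEIGHTED HELLINGER STATISTIC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Víšek [16] proposed to judge a regression fit by a weighted Hellinger distance between kernel density estimates of the residuals in two halves of the data. His main theorem says that, for independent and identically distributed disturbances and at the true regression coefficients, this statistic is asymptotically normal. We give a short, self-contained proof. An exact identity and a symmetry remove the square roots. The remaining $U$-statistic is treated by a Taylor expansion which needs only second moments. Neither Gaussian approximation nor any central limit theorem is quoted. The assumptions are weaker than the original ones. We keep the two original tail conditions, and require a bounded density, a bounded nonnegative kernel, bandwidths $c_n\to0$, and nondecreasing intervals of integration $(-a_n,a_n)$ with $a_n=o(nc_n^{3/2})$.

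**AMS Subject Classification:** 62J05, 62G20, 60F05.

**Key words and phrases:** Weighted Hellinger distance, kernel density estimator, degenerate $U$-statistic, Stein–Tikhomirov method.

## INTRODUCTION

Several respectable estimators of one regression model may give very different fits to the same data. Víšek [16] suggested deciding among them by asking whether the residuals look alike in two halves of the sample. He measured the discrepancy by a weighted Hellinger distance between two kernel density estimates. The test rests on Theorem 1 of [16], which gives the limit distribution of this distance at the true coefficients. That theorem is our subject.

Let us recall what its proof requires. In [16], four lemmas on remainders replace the Hellinger distance by the $L^2$-distance, using a bias estimate and a lower bound on the density. A fifth lemma applies a theorem of Csörgő and Révész [4] on integrals of squared Gaussian processes. The process at hand is not Gaussian, so this step also presupposes a Gaussian approximation. We know of no other published proof for the Hellinger statistic.

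The $L^2$-distance, on the other hand, is well understood (see Bickel and Rosenblatt [3] for one sample, and Anderson et al. [1] or Li [11] for two). The usual tool is the theorem of Hall [8] on degenerate $U$-statistics. It rests on the martingale central limit theorem and calls for estimates of fourth moments and of an iterated kernel. Such quantities also enter the bounds obtained by Stein's method in Rinott and Rotar [13], Döbler and Peccati [5] and Liu [12]. Closest to our treatment are Källberg and Seleznjev [10], who group two samples into one and then quote a limit theorem of Jammalamadaka and Janson [9]. The same pairing appears in Gretton et al. [7].

In the present paper both parts of the argument are shortened. The passage to the $L^2$-distance becomes an identity with one remainder, which is bounded without any reference to the density. Normality of the $L^2$-distance is then proved directly. We single out the two indices of one summand, and degeneracy makes the error so small that the Schwarz inequality disposes of it.

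The underlying devices are not new. Lemma 1 uses the change of signs familiar from Khintchine's inequality and from self-normalized sums (Efron [6]). Lemma 3 uses the method of Stein [14] in the form due to Tikhomirov [15], with a decomposition in the spirit of Barbour et al. [2]. Its conditions are of the type used in [9], and we claim no novelty for the limit theorem it implies.

We begin with the definition of the statistic.

## 1. TEST STATISTICS

Consider the model

$$Y_i=X_i^T\beta^0+e_i,\qquad i=1,\dots,2n,$$

where the $X_i$ are deterministic vectors and the $e_i$ are independent with a common density $f$. Let the kernel $w$ be a probability density on the real line. Let $c_n>0$ be the bandwidths, and let $0<a_1\leqslant a_2\leqslant\cdots$. Put

$$\hat f_{l,k}(y,\beta)=\frac1{(k-l+1)c_n}\sum_{i=l}^k w\big(c_n^{-1}(y-Y_i+X_i^T\beta)\big) \tag{1.1}$$

and

$$H_n(Y,\beta)=n\int_{-a_n}^{a_n}\big[\hat f_{1,n}^{1/2}(y,\beta)-\hat f_{n+1,2n}^{1/2}(y,\beta)\big]^2\,\hat f_{1,2n}(y,\beta)\,dy .$$

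Integrals without limits extend over the whole line, and limits are taken as $n\to\infty$. With

$$\rho(z)=\int w(t)\,w(t+z)\,dt,$$

the norming constants of [16] are

$$m_n=\frac1{2c_n}\int w^2(t)\,dt=\frac{\rho(0)}{2c_n},\qquad \Delta_n^2=\frac1{2c_n}\int f^2(y)\,dy\int\rho^2(z)\,dz .$$

## 2. ASYMPTOTIC DISTRIBUTION OF TEST STATISTICS

**THEOREM 1.** *Suppose that:*

(i) *$f\leqslant V$ and $w\leqslant K$ for some finite constants $V$ and $K$;*

(ii) *$c_n\to0$ and $n^{-1}c_n^{-3/2}a_n\to0$;*

(iii) *for some $\tau\in(0,1)$ and some sequence $L_n$ with $\limsup c_nL_na_n^{-1}<\tau$,*

$$\int_{|y|>(1-\tau)a_n}f(y)\,dy=o(c_n^{1/2})\qquad\text{and}\qquad\int_{|t|>L_n}w^2(t)\,dt=o(c_n^{1/2}).$$

*Then $\mathscr H_n=\Delta_n^{-1}\{H_n(Y,\beta^0)-m_n\}$ converges in distribution to $N(0,1)$.*

The proof uses three lemmas. First we check that the original statement is covered in full.

**Remark 1.** Conditions (i) and (iii), the relation $c_n\to0$ and the monotonicity of $a_n$ are all assumed in Theorem 1 of [16]. So is $n^{-1}c_n^{-4}a_n^2\to0$, which gives the rest of (ii), because

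$$n^{-1}c_n^{-3/2}a_n\leqslant (n^{-1}c_n^{-4}a_n^2)\,c_n^{5/2}/a_1 .$$

The other assumptions of [16] are not needed. They concern $f''$, the lower bound $d_n$ for $f$, the decay of $t^4w(t)$ and the first moment of $w$. Note also that (ii) implies $nc_n^{3/2}\to\infty$, and hence $nc_n^{1/2}\to\infty$.

Conventions of normalization do not matter. Multiplying $w$ by a positive constant leaves $\mathscr H_n$ unchanged, so $\int w=1$ is no restriction. In [16] the divisor in (1.1) is printed with $k-l$ in place of $k-l+1$. This multiplies $H_n$ by $1+O(n^{-1})$. Theorem 1 gives $H_n(Y,\beta^0)=O_p(c_n^{-1})$, so $\mathscr H_n$ changes only by $O_p(n^{-1}c_n^{-1/2})=o_p(1)$. ∎

**LEMMA 1.** *Let $u_1,\dots,u_n,u_1',\dots,u_n'$ be independent and identically distributed with values in $[0,K]$. Put $U=\sum u_i$ and $U'=\sum u_i'$. Then*

$$E\big(\sqrt U-\sqrt{U'}\big)^4\leqslant3K^2 .$$

**Proof.** Let $\xi_i=u_i-u_i'$ and $M=U+U'$, and read $0/0$ as $0$. Since $(\sqrt U+\sqrt{U'})^2\geqslant M$,

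$$\big(\sqrt U-\sqrt{U'}\big)^4\leqslant\frac{(\sum\xi_i)^4}{M^2}=\sum_{i,j,k,l}\frac{\xi_i\xi_j\xi_k\xi_l}{M^2}.$$

We have $\sum\xi_i^2\leqslant KM$, so every term is bounded. Interchanging $u_i$ and $u_i'$ preserves the joint distribution, changes the sign of $\xi_i$, and fixes $M$ and the other $\xi_j$. Hence a term containing some $\xi_i$ to an odd power has mean zero. The remaining terms add up to at most $3(\sum\xi_i^2)^2/M^2\leqslant3K^2$. ∎

From now on write $c=c_n$, $a=a_n$ and $e_i'=e_{n+i}$. Let $p=\hat f_{1,n}(\cdot,\beta^0)$ and $q=\hat f_{n+1,2n}(\cdot,\beta^0)$. Then $\hat f_{1,2n}(\cdot,\beta^0)=(p+q)/2$ and

$$p(y)-q(y)=\frac1{nc}\sum_{i=1}^n\xi_i(y),\qquad \xi_i(y)=w\Big(\frac{y-e_i}c\Big)-w\Big(\frac{y-e_i'}c\Big). \tag{2.1}$$

**LEMMA 2.** *Put $Q_n=\frac n4\int(p-q)^2dy$. If* (i)–(iii) *hold, then*

$$E\,|H_n(Y,\beta^0)-Q_n|=o(c^{-1/2}).$$

**Proof.** From $2(p+q)=(\sqrt p+\sqrt q)^2+(\sqrt p-\sqrt q)^2$ we get the identity

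$$H_n(Y,\beta^0)-Q_n=\frac n4\int_{-a}^a(\sqrt p-\sqrt q)^4dy-\frac n4\int_{|y|>a}(p-q)^2dy. \tag{2.2}$$

By Lemma 1, $E(\sqrt p-\sqrt q)^4\leqslant3K^2(nc)^{-2}$ at every $y$. So the first term on the right has mean at most $3K^2a/(2nc^2)$, which is $o(c^{-1/2})$ by (ii).

The $\xi_i(y)$ are independent and centred, and $E\xi_i^2(y)\leqslant2Ew^2((y-e_1)/c)$. The substitution $y=e_1+ct$ therefore gives

$$\frac n4\,E\int_{|y|>a}(p-q)^2dy\leqslant\frac1{2c}\int w^2(t)\,P(|e_1+ct|>a)\,dt .$$

For large $n$ we have $cL_n<\tau a$. Since $\int w^2\leqslant K$, the right-hand side is then at most

$$\frac1{2c}\Big\{K\,P\big(|e_1|>(1-\tau)a\big)+\int_{|t|>L_n}w^2(t)\,dt\Big\},$$

which is $o(c^{-1/2})$ by (iii). ∎

**LEMMA 3.** *Let $Z_1,\dots,Z_n$ $(n\geqslant2)$ be independent and identically distributed. Let $h$ be a symmetric measurable real function such that, for all $z$ and $z'$,*

$$Eh(z,Z_1)=0,\qquad|h(z,z')|\leqslant\alpha,\qquad E|h(z,Z_1)|\leqslant\mu .$$

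*Put $S=\sum_{i<j}h(Z_i,Z_j)$, $\sigma^2=\binom n2Eh^2(Z_1,Z_2)$ and $\delta=\alpha+2\sqrt{n\alpha\mu}$. Then for all real $t$*

$$\big|E\exp(\mathrm itS)-\exp(-\sigma^2t^2/2)\big|\leqslant\varepsilon|t|^3,\qquad\text{where }\ \varepsilon=n^3\alpha\mu^2+2\sigma^2\delta .$$

**Proof.** Write $S=\eta+A+B+T$, where

$$\eta=h(Z_1,Z_2),\qquad A=\sum_{j\geqslant3}h(Z_1,Z_j),\qquad B=\sum_{j\geqslant3}h(Z_2,Z_j),$$

and $T$ depends only on $Z_3,\dots,Z_n$. Given $Z_1$ and $Z_2$, each of $A$ and $B$ is a sum of independent centred variables, so its conditional second moment is at most $n\alpha\mu$. With $D=|\eta|+|A|+|B|$, the Schwarz inequality gives

$$E\big(|AB|\bigm|Z_1,Z_2\big)\leqslant n\alpha\mu,\qquad E(D\mid Z_1,Z_2)\leqslant\delta. \tag{2.3}$$

Let $\psi(x)=\exp(\mathrm itx)$. Since $|\psi''|=t^2$,

$$|\psi(S)-\psi(T+A+B)-\eta\,\psi'(T)|\leqslant t^2|\eta|D .$$

Moreover,

$$|\psi(T+A+B)-\psi(T+A)-\psi(T+B)+\psi(T)|=|\psi(A)-1|\,|\psi(B)-1|\leqslant t^2|AB| .$$

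Add the two expressions inside the moduli on the left, multiply by $\eta$, and take expectations. The terms with $\psi(T+A)$, $\psi(T+B)$ and $\psi(T)$ vanish. Indeed, each of these factors is free of $Z_1$ or of $Z_2$, and $\eta$ integrates to zero in either variable. As $\eta$ is independent of $T$ and $E|\eta|\leqslant\mu$, (2.3) yields

$$\big|E[\eta\psi(S)]-E\eta^2\,E\psi'(T)\big|\leqslant t^2\big(\delta\,E\eta^2+n\alpha\mu^2\big).$$

Further, $|E\psi'(T)-E\psi'(S)|\leqslant t^2\delta$, and $E[S\psi(S)]=\binom n2E[\eta\psi(S)]$ by symmetry. Hence

$$\big|E[S\psi(S)]-\sigma^2E\psi'(S)\big|\leqslant\varepsilon t^2 .$$

For $\varphi(t)=E\exp(\mathrm itS)$ this reads $|\varphi'(t)+\sigma^2t\varphi(t)|\leqslant\varepsilon t^2$. The lemma follows from

$$\varphi(t)-\exp(-\sigma^2t^2/2)=\int_0^t\exp\big(\sigma^2(s^2-t^2)/2\big)\,\big[\varphi'(s)+\sigma^2s\varphi(s)\big]\,ds .\qquad∎$$

**Proof of Theorem 1.** The number $\sigma_0^2=c\Delta_n^2=\frac12\int f^2\int\rho^2$ is positive and does not depend on $n$. By Lemma 2 and Slutsky's lemma, it suffices to show that $\sqrt c\,(Q_n-m_n)$ converges in distribution to $N(0,\sigma_0^2)$.

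The function $\rho$ is an even probability density bounded by $K$. So $r(x)=\rho(x/c)$ satisfies

$$0\leqslant r\leqslant K\qquad\text{and}\qquad Er(x-e_1)\leqslant Vc\quad\text{for all }x. \tag{2.4}$$

Let $Z_i=(e_i,e_i')$ and

$$g(Z_i,Z_j)=\frac1c\int\xi_i\xi_j\,dy=r(e_i-e_j)-r(e_i-e_j')-r(e_i'-e_j)+r(e_i'-e_j'). \tag{2.5}$$

By (2.1), $Q_n=(4nc)^{-1}\sum_{i,j}g(Z_i,Z_j)$. The diagonal terms are $g(Z_i,Z_i)=2\rho(0)-2r(e_i-e_i')$. Thus, with $h=g/(2n\sqrt c)$,

$$\sqrt c\,(Q_n-m_n)=\sum_{i<j}h(Z_i,Z_j)-\frac1{2n\sqrt c}\sum_{i=1}^nr(e_i-e_i'). \tag{2.6}$$

The subtracted term is nonnegative, and by (2.4) its mean is at most $V\sqrt c/2\to0$.

We apply Lemma 3 to the first sum. By (2.5), $h$ is symmetric and $Eh(z,Z_1)=0$. By (2.4) we may take

$$\alpha=\frac K{n\sqrt c},\qquad\mu=\frac{2V\sqrt c}n .$$

To find $\sigma^2$, square (2.5) with $i=1$, $j=2$. In a product of two different terms, one factor contains a variable absent from the other. Integrating out this variable first and using (2.4) twice, we see that the product has mean at most $V^2c^2$ in absolute value. The four squares have equal means. Therefore

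$$\sigma^2=\frac{n-1}{8nc}\big\{4Er^2(e_1-e_2)+O(c^2)\big\}=\frac{n-1}{2n}\int\rho^2(z)\int f(y)f(y+cz)\,dy\,dz+O(c).$$

The inner integral is at most $V$, and it tends to $\int f^2$ because translation is continuous in $L^2$. By dominated convergence, $\sigma^2\to\sigma_0^2$. Finally,

$$n^3\alpha\mu^2=4KV^2\sqrt c\to0,\qquad\delta=\frac K{n\sqrt c}+2\sqrt{\frac{2KV}n}\to0 .$$

Hence $\varepsilon\to0$. By Lemma 3 and Lévy's continuity theorem, the first sum in (2.6) converges in distribution to $N(0,\sigma_0^2)$. ∎

**Remark 2.** The unknown $\int f^2$ in $\Delta_n^2$ may be replaced by $\int\hat f^2$, where $\hat f=\hat f_{1,2n}(\cdot,\beta^0)$. Indeed, under (i) and (ii),

$$E\|\hat f-E\hat f\|_2^2\leqslant\frac K{2nc}\to0,\qquad\|E\hat f-f\|_2\leqslant\int w(t)\,\|f(\cdot-ct)-f\|_2\,dt\to0,$$

so $\int\hat f^2\to\int f^2$ in probability. ∎

## 3. AN EXAMPLE

Let $f(y)=\frac12\exp(-|y|)$, and let $w$ be the uniform density on $[-\frac12,\frac12]$. Take $a_n=\log(n+1)$ and $c_n=n^{-\gamma}$ with $0<\gamma<2/3$. Conditions (i) and (ii) clearly hold. For $\tau=\frac12$ and $L_n=1$ the two integrals in (iii) equal $(n+1)^{-1/2}$ and $0$, so (iii) holds too.

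Here $\rho(z)=\max(1-|z|,0)$, $\int\rho^2=\frac23$ and $\int f^2=\frac14$. Theorem 1 gives

$$\sqrt{12c_n}\,\Big\{H_n(Y,\beta^0)-\frac1{2c_n}\Big\}\xrightarrow{\ \mathscr D\ }N(0,1).$$

This case lies outside the assumptions of [16], which require a twice differentiable density and $\gamma<1/4$.

## 4. CONCLUSIONS

Two observations account for the brevity of the proof. The first is that the two density estimates can be compared with each other rather than with their common expectation. The weight $(p+q)/2$ then gives the identity (2.2). We never divide by the density or by the expected estimate, so neither a lower bound nor a bias estimate is needed.

The second is that a summand of the $U$-statistic is appreciable only when two disturbances lie within a distance of order $c_n$. Its absolute mean is therefore smaller than its standard deviation by a factor of order $\sqrt{c_n}$. Lemma 3 turns this factor directly into an error bound. It needs no martingale, no fourth moments and no concentration of a conditional variance. The price is that it applies to fewer $U$-statistics than the theorem of Hall [8].

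Like Theorem 1 of [16], our result concerns the true vector $\beta^0$ and a division of the data made without reference to the disturbances. We have not considered the substitution of an estimator for $\beta^0$, which Theorem 3 of [16] discusses for a related statistic.
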